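# STA: Near-Optimal Task Allocation from the Identity of the Straggler Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive task allocation methods split a batch of $B$ tasks among $n$ workers with unknown random computation times. They time every task, estimate mean speeds, and equalize expected loads. We ask what is possible without a clock, when the server learns only which worker finished last. We propose STA (Straggler-driven Task Allocation), which moves one task from that worker to the owner of a random task and stores nothing but the allocation. Suppose that $s\ll B$ workers are fast enough to be useful. Apart from explicit exploration and start-up terms, STA is then within a factor $1+\tilde O(s/B)$ of the best fixed allocation. At polynomial horizons, this is optimal for such feedback up to logarithms. For fixed workers with positive variances, the long-run ratio is $1+\frac{n-1}{2B}+\tilde O(B^{-5/4})$, and averaging improves it to $1+\tilde O(B^{-3/2})$. The best known ratio for the existing method ATA is $1+O(B^{-1/2})$, and we prove that no choice based on the means can improve on that order.

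## 1 Introduction

Maranjyan et al. (2025) introduced the following model of a distributed iterative method, such as minibatch SGD.

- Every iteration needs $B$ interchangeable tasks, which are divided among $n$ workers in advance.
- Workers run in parallel, and each executes its own tasks one after another.
- Task durations are random, with an unknown distribution for each worker.
- The iteration ends when the last worker, the *straggler*, finishes.

Their method, ATA, observes all $B$ durations in every round. It minimizes a proxy, the largest expected load, and comes within a factor $1+4\eta\ln B$ of the best fixed allocation, where $\eta$ measures the relative noise. Begunov et al. (2026) improved this factor to $1+O(B^{-1/2})$ for fixed workers.

We remove the durations and ask:

*How well can tasks be allocated if the server learns only the identity of the straggler?*

The server cannot even observe its own loss. Nevertheless, for large batches it can do better than it could by choosing an allocation from the exact means. The following rule suffices:

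*Take one task from the straggler. Pick one of the remaining tasks at random, and give the freed task to its owner. Occasionally, give it to a random worker instead.*

### 1.1 A Motivating Example: Two Exponential Workers

Take two workers with exponential task times of means $1$ and $4$. ATA equalizes their expected loads, so for large $B$ each is last about half of the time. This is suboptimal. Moving a task from the slow worker to the fast one saves about $4\cdot\frac12$ and costs about $1\cdot\frac12$. At the optimum, the *fast* worker is last in about four rounds out of five.

The rule above finds this point. The fast worker owns about four fifths of the tasks, so it receives the freed task in four rounds out of five. In equilibrium it must lose a task equally often. Our results give the following long-run ratios to the optimum as $B\to\infty$.

| Method | Feedback per round | Ratio |
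|---|---|---|
| ATA | $B$ durations | $1+(0.297\ldots+o(1))/\sqrt B$ |
| STA | one bit | $1+(0.5+o(1))/B$ |
| STA-Average | one bit | $1+\tilde O(B^{-3/2})$ |

### 1.2 Contributions

We prove a finite-time bound for STA against the true expected completion time, with factor $1+\tilde O(s/B)$ (Theorem 4.1). The total number of workers may greatly exceed $B$. A lower bound shows that $s/B$ is the right order for this feedback (Theorem 6.5).

For fixed workers, we determine the leading term of the loss of STA. It is $(n-1)/(2B)$, whatever the distributions (Theorem 6.3), and an averaged variant removes it (Theorem 5.1). We also find the exact $B^{-1/2}$ term lost by every method that minimizes the proxy (Theorem 6.4).

The upper bounds require polylogarithmically many tasks per useful worker. They do not cover small batches, where the guarantee of ATA still applies.

## 2 Related Work

The closest works are Maranjyan et al. (2025) and Begunov et al. (2026). Both observe durations and analyze the proxy. With durations, factor $1$ is attainable at a computational price. One can treat every allocation as an arm or, for bounded times, learn whole distributions and call an offline optimizer as in Chen et al. (2016). STA uses neither durations nor an optimizer.

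Wang and Liang (2021) shift resources towards the straggler in online min-max optimization, but their agents observe cost functions. Dueling bandits and their extensions use ordinal feedback (Yue et al., 2012; Saha and Gopalan, 2018), with the aim of finding a preferred arm. We know of no earlier guarantee on expected completion time that uses only the identity of the straggler.

For exponential workers with known rates, the offline problem is the solitaire game Knock 'em Down (Benjamin et al., 2001). Fill and Wilson (2008) describe its Gaussian limit and report that optimal play departs from proportional allocation on the scale $\sqrt B$. We use the same limit for general distributions, and we claim no novelty for it or for its optimality condition.

Copying the owner of a random task is the reproduction step of the model of Moran (1958). Setting the stationary drift of a test function to zero is a standard technique (Eryilmaz and Srikant, 2012). Our asymptotic results parallel those for constant-step stochastic approximation (Pflug, 1986) and iterate averaging (Polyak and Juditsky, 1992). Here, however, the objective is discrete and no unbiased gradient is available.

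## 3 Problem Setup

### 3.1 Task Allocation Protocol

Let $n,B\ge2$ and $\mathcal A=\{a\in\mathbb N^n:\|a\|_1=B\}$, where $0\in\mathbb N$. Let $S_i(m)$ be the time that worker $i$ needs for $m$ tasks. For nonzero $a\in\mathbb N^n$, define
$$C(a)=\max_i S_i(a_i),\qquad F(a)=\mathbb E\,C(a).$$
The straggler $I(a)$ is the smallest index attaining the maximum, and $\pi_i(a)=\mathbb P(I(a)=i)$.

In round $k$, the server chooses $a_k\in\mathcal A$, fresh durations are drawn, and only the straggler $I_k$ is revealed.

### 3.2 Modeling Assumptions

Write $\|Y\|_{\psi_1}=\inf\{t>0:\mathbb E e^{|Y|/t}\le2\}$. The following assumption holds throughout.

**Assumption 3.1.** All durations are independent. Those of worker $i$ are copies of a positive variable $X_i$ with mean $\mu_i$ and variance $\sigma_i^2$. For some $\eta\ge1$, we have $\|X_i-\mu_i\|_{\psi_1}\le\eta\mu_i$ for all $i$.

Our algorithms do not know $\eta$. We write $\bar\mu=\frac1n\sum_i\mu_i$ and $\mu_{\max}=\max_i\mu_i$.

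### 3.3 Objective of the Allocation Algorithm

Let $a^*$ minimize $F$ on $\mathcal A$, and put $F^*=F(a^*)$. We compare
$$\mathcal C_K=\sum_{k=1}^K\mathbb E\,F(a_k)\qquad\text{with}\qquad\mathcal C_K^*=KF^*.$$
The set of *useful* workers and its size are
$$U=\{i:\mu_i\le2F^*\},\qquad s=|U|.$$
The proxy loss is $\ell(a)=\max_ia_i\mu_i$. By Jensen's inequality $\ell(a)\le F(a)$, so $a^*$ is supported on $U$. Finally, set
$$\Lambda=\sum_{i\in U}\frac1{\mu_i},\qquad T=\frac B\Lambda .$$

## 4 Straggler-Driven Task Allocation

### 4.1 What the Straggler Reveals

We begin with a heuristic. An extra task on worker $i$ raises $F$ by about $\mu_i\pi_i(a)$. These marginal costs are about equal at the optimum, so $\pi_i$ is about proportional to $1/\mu_i$. In a good allocation, $a_i$ is also about proportional to $1/\mu_i$. Eliminating the unknown means gives
$$\pi_i(a)\approx a_i/B .$$
The straggler is a sample from the left side, and the owner of a random task is a sample from the right side. STA moves a task from the first to the second.

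### 4.2 The Algorithm

**Algorithm 1 (STA).** The inputs are $\rho\in(0,1/B]$, by default $\rho=1/B$, and any $b_1\in\mathbb N^n$ with $\|b_1\|_1=B-1$. For $k=1,2,\dots$:

1. Draw $J_k$ from the distribution $q(b_k)$, where $q_j(b)=(1-\rho)\dfrac{b_j}{B-1}+\dfrac\rho n$.
2. Run the allocation $a_k=b_k+e_{J_k}$ and observe the straggler $I_k$.
3. Set $b_{k+1}=a_k-e_{I_k}$.

With an array of task owners and a task list for each worker, an update takes constant time. Since $Bq_j=b_j+(1-\rho B)\frac{b_j}{B-1}+\frac{\rho B}n$, we have
$$b_j\le Bq_j(b)\le b_j+1.\tag{1}$$

### 4.3 Upper Bound on the Total Computation Time

**Theorem 4.1** (Proof in Appendix A)**.** Let $u=15\eta\ln(n/\rho)$. There are numerical constants $c_0,c$ such that, if $B\ge c_0u^4s$, then for every initial state and every $K$, STA satisfies
$$\mathcal C_K\le\Big(1+\frac{c\,u^3s}{B}\Big)\mathcal C_K^*+c\,u\rho\bar\mu K+\frac{c\,u\,nB^2\mu_{\max}}{\rho}.$$

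Workers outside $U$ affect the multiplicative factor only through $\ln n$. The second term pays for exploration. It is absorbed by the first when $\rho\bar\mu\le sF^*/B$. The default $\rho$ satisfies this if all workers are useful, and a smaller $\rho$ changes the factor only logarithmically. The last term is a start-up cost, independent of $K$ and of any suboptimality gaps. We have not optimized this term or the powers of $u$.

## 5 Averaged Straggler-Driven Task Allocation

STA keeps moving tasks forever, and for fixed workers these fluctuations are its main loss. Averaging removes them.

**Algorithm 2 (STA-Average).** In rounds $1,4,9,\dots$, perform one step of STA with $\rho=1/B$. In every other round, take the average of the allocations used by those steps so far. Round each coordinate up or down to obtain a point of $\mathcal A$, and run that point.

The *large-batch regime* means that $n$ and the distributions are fixed, every $\sigma_i>0$, and $B\to\infty$. No density is assumed. In this regime $O(\cdot)$ may depend on the instance, and $\tilde O(\cdot)$ also hides powers of $\ln B$.

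**Theorem 5.1** (Proof in Appendix B.3)**.** In the large-batch regime, STA-Average satisfies
$$\limsup_{K\to\infty}\frac{\mathcal C_K}{\mathcal C_K^*}\le1+\tilde O(B^{-3/2}).$$

The excess time per round is therefore $\tilde O(B^{-1/2})$, a vanishing fraction of the duration of one task.

## 6 Theoretical Results

### 6.1 Guarantees for STA

The analysis rests on two lemmas, both proved in Appendix D. The first exchanges the straggler, whose law is unknown, for the receiving worker, whose law the algorithm chooses.

**Lemma 6.1 (Balance).** Let $(b,J,a,I)$ be the variables of STA in a round drawn uniformly from $\{1,\dots,K\}$, independently of the run. For any functions $g_i:\{1,\dots,B\}\to\mathbb R$,
$$\big|\mathbb E\,g_I(a_I)-\mathbb E\,g_J(a_J)\big|\le\frac{2B}K\max_{i,m}|g_i(m)|.$$

The second plays the role of a subgradient inequality for $F$.

**Lemma 6.2 (Comparison).** For nonzero $a,\tilde a\in\mathbb N^n$ and $I=I(a)$,
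$$F(a)-F(\tilde a)\le\mathbb E\Big[(a_I-\tilde a_I)\mu_I+\Big(1-\frac{\tilde a_I}{a_I}\Big)_+\big(C(a)-a_I\mu_I\big)\Big].$$

**Proof sketch for Theorem 4.1.** A clearly underloaded worker is almost never last. By Lemma 6.1, such a worker almost never receives a task, so such workers rarely exist. Next, Lemma 6.2 bounds the excess time by a function of the straggler and its task count. We evaluate that function at the receiving worker instead. The first-order terms cancel because the number of tasks is conserved, and only squared imbalances remain.

For fixed workers, the remaining loss can be computed.

**Theorem 6.3** (Proof in Appendix B.2)**.** In the large-batch regime, STA with $\rho=1/B$ satisfies
$$\lim_{K\to\infty}\frac{\mathcal C_K}{\mathcal C_K^*}=1+\frac{n-1}{2B}+\tilde O(B^{-5/4}).$$

Thus STA loses half a task for each degree of freedom of the allocation. The means and variances determine the size of its fluctuations, but they cancel from the cost, as in the equipartition of energy.

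### 6.2 Limits of Mean-Based Allocation

In the large-batch regime, all workers are useful once $B$ is large. Let $p_i=1/(\Lambda\mu_i)$ and $\tau_i=\sigma_i/\sqrt{\mu_i}$, and let $G_1,\dots,G_n$ be independent standard Gaussians. Define
$$\Phi(z)=\mathbb E\max_i(z_i+\tau_iG_i),\qquad\mathcal H=\{z:p\cdot z=0\},\qquad D(z)=\Phi(z)-\min_{\mathcal H}\Phi.$$

**Theorem 6.4** (Proof in Appendix C.1)**.**

(a) In the large-batch regime, consider any algorithm whose expected regret for $\ell$ is $o(K)$. Examples are ATA, ATA-Empirical and the oracle baseline OFTA of Maranjyan et al. (2025). Every limit point of $\mathcal C_K/\mathcal C_K^*$ as $K\to\infty$ equals
$$1+\frac{\sqrt\Lambda\,D(0)}{\sqrt B}+\tilde O(B^{-1}).$$
Here $D(0)>0$ unless $\nabla\Phi(0)=p$. In particular, $D(0)>0$ for any two workers with different means.

(b) There are two instances with the same means and a constant $c>0$ such that, for large $B$, every distribution over $\mathcal A$ has expected cost at least $(1+c/\sqrt B)F^*$ on one of them.

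### 6.3 Limits of Straggler Feedback

**Theorem 6.5** (Proof in Appendix C.2)**.** Let $n$ be even, let $B$ be an odd multiple of $n/2$, and let $K\ge1$. For every algorithm that observes only stragglers, there is an instance with $\eta=1$ and $s=n$ on which
$$\mathcal C_K\ge\Big(1+\frac{c\,s}{B\ln^2(2K)}\Big)\mathcal C_K^*,$$
where $c>0$ is a numerical constant.

When $s=n$, $\rho=1/B$ and $K\ge B^4$, both additive terms of Theorem 4.1 are absorbed by the first term. Hence, for $\eta=1$, for $n$ and $B$ covered by both theorems, and for $B^4\le K\le B^{O(1)}$, the minimax ratio is $1+\tilde\Theta(s/B)$. STA attains it.

**Remark 6.6.** The variance condition in Theorem 5.1 cannot simply be dropped. Let $B=2m+1$, and take two deterministic workers with times $1$ and $1+\frac1{2m}$, in unknown order. The worker with more tasks is always last, so the feedback carries no information. For one of the two orders, any algorithm has ratio at least $1+\frac1{4m}$.

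## A Proof of Theorem 4.1

Here $\lesssim$ hides numerical constants. Put
$$\varepsilon=(\rho/n)^4,\qquad\delta=u\sqrt{s/B},\qquad d_i=4u\sqrt{T\mu_i}\quad(i\in U).$$
The hypothesis says that $u\delta\le c_0^{-1/2}$. Taking $c_0$ large, we may assume $\delta\le1/4$ and $2u\le\sqrt B$. Note that $s\le\delta^2B$ and $\varepsilon Bn\le\rho$. Direct calculation and Cauchy–Schwarz give
$$\sum_{U}\frac{d_i^2}{\mu_i}=16\delta^2BT,\qquad\sum_U\frac{d_i}{\mu_i}\le4\delta B.\tag{2}$$
For $0\le m\le B$, Lemma D.1 gives
$$\mathbb P\big(S_i(m)>m\mu_i+u\mu_i\sqrt m\big)\le\varepsilon,\qquad\mathbb E\big(S_i(m)-m\mu_i-u\mu_i\sqrt m\big)_+\le\varepsilon B\mu_i.\tag{3}$$
The variables $(b,J,a,I)$ are those of Lemma 6.1. We must bound
$$\Delta=\mathbb EF(a)-F^*=(\mathcal C_K-\mathcal C_K^*)/K\ge0 .$$

**Step 1: the optimal value.** We claim that
$$T\le F^*\le(1+4\delta)T.\tag{4}$$
The lower bound follows by summing $a_i^*\le F^*/\mu_i$ over $U$.

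For the upper bound, let $T'=(1+3\delta)T$ and $m_i=\lfloor(T'-u\sqrt{T'\mu_i})_+/\mu_i\rfloor$ for $i\in U$. Then $m_i\mu_i+u\mu_i\sqrt{m_i}\le T'$, and
$$\sum_Um_i\ge T'\Lambda-u\sqrt{T'\Lambda s}-s\ge B\big(1+3\delta-\delta\sqrt{1+3\delta}-\delta^2\big)\ge B.$$
Delete tasks until $B$ remain. By (3),
$$F^*\le T'+\varepsilon B\sum_U\mu_i\le T'+2\varepsilon BsF^*\le T'+\tfrac\delta4F^*,$$
which proves (4).

Consequently, $\mu_i>2T$ outside $U$, while $\mu_i\le4T$ and $\mu_i\le d_i$ on $U$. Also, $\ell\ge T$ everywhere on $\mathcal A$.

**Step 2: no allocation is likely to finish early.** Let $T_0=T-2uT/\sqrt B\ge0$. We claim that, for every fixed $v\in\mathcal A$,
$$\mathbb P(C(v)<T_0)\le\varepsilon.\tag{5}$$
Suppose first that $v$ places at least $u^2$ tasks outside $U$. Since $\sigma_i^2\le2\eta^2\mu_i^2$, the Paley–Zygmund inequality shows that each of them lasts longer than $\mu_i/2>T$ with probability at least $1/(12\eta^2)$. So the probability in (5) is at most $e^{-u^2/(12\eta^2)}\le\varepsilon$.

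Otherwise, use $\Lambda C(v)\ge\sum_US_i(v_i)/\mu_i$. The right side is a sum of between $B-u^2$ and $B$ independent variables of mean one. By Lemma D.1, with probability at least $1-\varepsilon$ it is at least $B-u^2-u\sqrt B\ge\Lambda T_0$.

**Step 3: useful workers are rarely underloaded.** Call a pair $(i,m)$ *low* if $i\in U$, $m\ge1$ and $m\mu_i\le T-d_i$. Since $T\le B\mu_i$ on $U$, a low pair satisfies
$$m\mu_i+u\mu_i\sqrt m\le T-3u\sqrt{T\mu_i}<T_0.\tag{6}$$
By (3), (5) and (6), we have $\pi_i(v)\le2\varepsilon$ whenever $v\in\mathcal A$ and $(i,v_i)$ is low. Thus $(I,a_I)$ is low with probability at most $2n\varepsilon$. By Lemma 6.1, $(J,a_J)$ is low with probability at most $2n\varepsilon+2B/K$.

Call $b$ *regular* if no pair $(i,b_i+1)$ is low. Given an irregular $b$, the pair $(J,a_J)$ is low with probability at least $\rho/n$. Hence
$$\mathbb P(b\text{ is irregular})\le\frac{2\rho^3}{n^2}+\frac{2nB}{\rho K}.\tag{7}$$

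**Step 4: the comparator and the test function.** For $i\in U$, let $m_i^\circ=\lfloor(T-d_i)_+/\mu_i\rfloor$ and $\tilde a_i=\max\{a_i^*,m_i^\circ\}$. Put $\tilde a_i=0$ outside $U$. Running $\tilde a$ and $a^*$ on the same durations gives
$$C(\tilde a)-C(a^*)\le(T_0-C(a^*))_++\sum_U(S_i(m_i^\circ)-T_0)_+ .$$
By (3), (5) and (6),
$$F(\tilde a)\le F^*+\varepsilon T+\varepsilon Bn\bar\mu\le F^*+2\rho\bar\mu .$$

Write $\tilde y_i=\tilde a_i\mu_i$. On $U$ we have $T-2d_i\le\tilde y_i\le F^*$. Thus (2) and (4) give
$$\sum_U\frac{(\tilde y_i-T)^2}{\mu_i}\lesssim\delta^2BT.\tag{8}$$
Define
$$g_i(m)=m\mu_i-\tilde y_i+\frac u{\sqrt m}(m\mu_i-\tilde y_i)_+ .$$
Since $\tilde a_i\le B$, we have $|g_i(m)|\le2uB\mu_{\max}$. Applying Lemma 6.2 with (3), and then Lemma 6.1, yields
$$\Delta\le\mathbb Eg_I(a_I)+3\rho\bar\mu\le\mathbb Eg_J(a_J)+3\rho\bar\mu+\frac{4uB^2\mu_{\max}}K.\tag{9}$$

**Step 5: evaluation at the receiving worker.** Fix a regular $b$, and put
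$$y_i=(b_i+1)\mu_i,\qquad w_i=Bq_i(b),\qquad M=\big(\max_ib_i\mu_i-T\big)_+ .$$
On $U$, regularity gives $T-y_i\le d_i$ and $T-b_i\mu_i\le2d_i$. Since $\sum_ib_i<B=\sum_UT/\mu_i$, (2) gives
$$\sum_U\Big(b_i-\frac T{\mu_i}\Big)_++\sum_{i\notin U}b_i\le\sum_U\Big(\frac T{\mu_i}-b_i\Big)_+\le8\delta B.\tag{10}$$
On $U$ we also have $(y_i-T)^2\le d_i^2+2M(b_i\mu_i-T)_++2\mu_i^2$. Therefore
$$\sum_U\frac{(y_i-T)^2}{\mu_i}\lesssim\delta^2BT+\delta BM.\tag{11}$$

Let $i\in U$. The AM–GM inequality gives
$$g_i(b_i+1)\le y_i-\tilde y_i+\frac{(y_i-\tilde y_i)^2}{y_i}+u^2\mu_i.$$
By (1), $0\le y_i/\mu_i-w_i\le1$. It follows that
$$w_ig_i(b_i+1)\le T\,\frac{y_i-\tilde y_i}{\mu_i}+\frac{(y_i-T)(y_i-\tilde y_i)+(y_i-\tilde y_i)^2}{\mu_i}+\tilde y_i+u^2y_i .$$
We sum the terms on the right over $U$.

- The first terms sum to $T\big(\sum_U(b_i+1)-\|\tilde a\|_1\big)\le sT$, because $\|\tilde a\|_1\ge B$.
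- By (8) and (11), the quadratic terms sum to $\lesssim\delta^2BT+\delta BM$.
- The last two terms sum to at most $2sT+u^2s(5T+M)\lesssim\delta^2B(T+M)$.

Now let $i\notin U$, so that $g_i(m)\le2um\mu_i$. If $b_i=0$, then $q_ig_i(1)\le2u\rho\mu_i/n$. If $b_i\ge1$, then $b_i\mu_i>2T$, so $b_i\mu_i\le2M$ and
$$w_ig_i(b_i+1)\le8ub_i^2\mu_i\le16ub_iM .$$
By (10), these last terms sum to at most $128u\delta BM$.

Collecting the contributions and recalling that $q_i=w_i/B$, we obtain, for regular $b$,
$$\mathbb E[g_J(a_J)\mid b]\lesssim\delta^2T+u\delta M+u\rho\bar\mu.\tag{12}$$

**Step 6: conclusion.** We always have $M\le\ell(a)-T\le F(a)-T$. So $\mathbb EM\le\Delta+4\delta T$ by (4). Insert (12) into (9), and handle irregular states using (7) and $|g_i|\le2uB\mu_{\max}$. Since $\mu_{\max}\le n\bar\mu$ and $\rho B\le1$, we get
$$\Delta\lesssim u\delta\,\Delta+u\delta^2T+u\rho\bar\mu+\frac{unB^2\mu_{\max}}{\rho K}.$$
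For $c_0$ large, the first term on the right can be absorbed on the left. Finally, $u\delta^2T\le u^3sF^*/B$. Multiplying by $K$ proves the theorem. ∎

## B Proofs of Theorems 6.3 and 5.1

We work in the large-batch regime with $\rho=1/B$. For large $B$, we have $U=\{1,\dots,n\}$, $T\asymp B$ and $u=O(\ln B)$, so Appendix A applies.

### B.1 The Gaussian Approximation

For $a\in\mathbb N^n$, let $z_i(a)=(a_i\mu_i-T)/\sqrt T$. Then $z(a)\in\mathcal H$ for $a\in\mathcal A$. On $\mathcal H$,
$$\|z\|=O\big(\max_iz_i\big)\qquad\text{and}\qquad\|z\|=O\big(\max_i(-z_i)\big).\tag{13}$$
Let $z^*$ be the minimizer of $\Phi$ on $\mathcal H$ (Lemma D.2), and put $r=r(a)=\|z(a)-z^*\|$. Call $a\in\mathbb N^n$ *central* if $\|z(a)\|_\infty\le\ln^2B$. For central $a\in\mathcal A$, Lemma D.2 gives
$$D(z(a))\ge c\,r^2/\ln^2B\tag{14}$$
with a constant $c>0$ depending on the instance.

**Lemma B.1.** Uniformly over central $a$,
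$$\pi_i(a)=\partial_i\Phi(z(a))+\tilde O(B^{-1/2}).\tag{15}$$
Uniformly over central $a\in\mathcal A$,
$$F(a)-F^*=\sqrt T\,D(z(a))+\tilde O(r+B^{-1/2}).\tag{16}$$

*Proof.* The variable $(S_j(a_j)-T)/\sqrt T$ has mean $z_j$ and variance $\tau_j^2(1+z_j/\sqrt T)$. By the Berry–Esseen theorem, its Kolmogorov distance from $z_j+\tau_jG_j$ is $\tilde O(B^{-1/2})$. When all other coordinates are fixed, the event $\{I=i\}$ is empty or restricts coordinate $j$ to a half-line. Replacing the coordinates one at a time proves (15).

Suppose that $a$ and $a+e_i$ are central. Lemma 6.2, applied in both directions, gives
$$\mu_i\pi_i(a)\le F(a+e_i)-F(a)\le\mu_i\pi_i(a+e_i)+\frac{\sigma_i}{\sqrt{a_i+1}} .$$
By (15) and Taylor's formula,
$$F(a+e_i)-F(a)=\sqrt T\big[\Phi(z(a+e_i))-\Phi(z(a))\big]+\tilde O(B^{-1/2}).$$
Central points form a box. So any two of them, $a$ and $v$, are joined by a central lattice path of length $O(\sqrt B\,\|z(a)-z(v)\|)$. Summing along this path gives
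$$F(a)-F(v)=\sqrt T\big[\Phi(z(a))-\Phi(z(v))\big]+\tilde O(\|z(a)-z(v)\|).$$

By rounding, choose $v\in\mathcal A$ with $r(v)=O(B^{-1/2})$. Then $\sqrt T D(z(v))=O(B^{-1/2})$, and (16) follows with $F(v)$ in place of $F^*$.

It remains to compare $F(v)$ with $F^*$. By (4), $z_i(a^*)\le4\delta\sqrt T=O(\ln B)$, so $a^*$ is central by (13). Using (14) and then AM–GM,
$$0\ge F^*-F(v)\ge\frac{c\sqrt T\,r(a^*)^2}{\ln^2B}-\tilde O\big(r(a^*)+B^{-1/2}\big)\ge-\tilde O(B^{-1/2}).$$
This proves (16). ∎

### B.2 Proof of Theorem 6.3

The states $b_k$ form a finite Markov chain, so the time averages of their laws converge to a stationary law. It suffices to prove, uniformly over stationary laws, that
$$\mathbb EF(a)-F^*=\frac{n-1}{2\Lambda}+\tilde O(B^{-1/4}).\tag{17}$$
The theorem then follows by dividing by $F^*=(B/\Lambda)(1+\tilde O(B^{-1/2}))$.

Start the chain from a stationary law and let $K\to\infty$ in (7). This shows that $b$ is irregular with probability at most $B^{-3}$. If $b$ is regular, then $z_i(a)\ge-2d_i/\sqrt T=-O(\ln B)$, so $a$ is central by (13). Hence
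$$\mathbb P(a\text{ is not central})\le B^{-3}.\tag{18}$$

**The drift.** The next allocation is $a'=a-e_I+e_{J'}$, where $J'\sim q(a-e_I)$. Write $z=z(a)$. For central $a$, (1) and (15) give
$$\mathbb P(I=i,\,J'=j\mid a)=\partial_i\Phi(z)\,p_j+\tilde O(B^{-1/2}).\tag{19}$$
Let $h=\sqrt T(z-z^*)$ and $W=\sum_ih_i^2/\mu_i\asymp Tr^2$. Let $W'$ be the same quantity for $a'$. Then
$$W'-W=2(h_{J'}-h_I)+(\mu_I+\mu_{J'})\mathbf 1\{I\ne J'\}.$$
We have $\nabla\Phi(z)=p+O(r)$, and
$$\sum_{i\ne j}p_ip_j(\mu_i+\mu_j)=2\sum_ip_i\mu_i(1-p_i)=\frac{2(n-1)}\Lambda .$$
Thus, for central $a$,
$$\mathbb E[W'-W\mid a]=-2\sqrt T\,(\nabla\Phi(z)-p)\cdot(z-z^*)+\frac{2(n-1)}\Lambda+\tilde O(r+B^{-1/2}).\tag{20}$$

**A fourth moment.** Write $W'^2-W^2=2W(W'-W)+(W'-W)^2$, and note that $(W'-W)^2=O(Tr^2+1)$. For central $a$ we have $r=\tilde O(1)$. So (20), Lemma D.2 and (14) give, for some constant $c'>0$,
$$\mathbb E[W'^2-W^2\mid a]\le-\frac{c'\,T^{3/2}r^4}{\ln^2B}+\tilde O(Tr^2+1).$$
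For every $a\in\mathcal A$, we have $|W'^2-W^2|=O(B^3)$ and $r^4=O(B^2)$. Put $R=\mathbb E[r^4\mathbf 1\{a\text{ central}\}]$. Stationarity and (18) yield
$$T^{3/2}R\le\tilde O\big(T\sqrt R+1\big).$$
Hence $R=\tilde O(B^{-1})$. Using (18) once more,
$$\mathbb E\,r^4=\tilde O(B^{-1}).\tag{21}$$

**The constant.** By stationarity, $\mathbb E[W'-W]=0$. The quantities $W'-W$, $F(a)$ and $\sqrt TD(z)$ are all $O(B)$, so noncentral allocations contribute $O(B^{-2})$ to their expectations. By Lemma D.2, the scalar product in (20) equals $2D(z)+O(r^3)$. Therefore
$$\sqrt T\,\mathbb ED(z)=\frac{n-1}{2\Lambda}+\tilde O\big(\sqrt B\,\mathbb Er^3+\mathbb Er+B^{-1/2}\big).$$
By (21), the error is $\tilde O(B^{-1/4})$. Taking expectations in (16) gives (17). ∎

### B.3 Proof of Theorem 5.1

Under any stationary law, $\mathbb E[a'-a]=0$. So (18) and (19) imply $\mathbb E\nabla\Phi(z)=p+\tilde O(B^{-1/2})$. Taylor's formula and (21) then give
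$$\nabla^2\Phi(z^*)(\mathbb Ez-z^*)=O(\mathbb Er^2)+\tilde O(B^{-1/2})=\tilde O(B^{-1/2}).$$
The Hessian is positive definite on $\mathcal H$, so $\|\mathbb Ez-z^*\|=\tilde O(B^{-1/2})$. Hence every $v\in\mathcal A$ with $\|v-\mathbb Ea\|_\infty\le2$ has $r(v)=\tilde O(B^{-1/2})$. Since $D=O(r^2)$, (16) gives $F(v)-F^*=\tilde O(B^{-1/2})$.

Almost surely, the STA chain enters a closed communicating class, and its average allocation converges to the stationary mean of that class. So the rounded average is eventually always such a point $v$. The square-numbered rounds have density zero, and $F$ is bounded on $\mathcal A$. The reverse Fatou lemma gives
$$\limsup_{K\to\infty}\mathcal C_K/K\le F^*+\tilde O(B^{-1/2}).$$
Dividing by $F^*\asymp B$ completes the proof. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 6.4

(a) Since $\mathcal A$ is finite, the expected number of rounds in which $a_k$ does not minimize $\ell$ is $o(K)$. As $\sum_i\lceil T/\mu_i\rceil\ge B$, a minimizer $a$ of $\ell$ has $\ell(a)\le T+\mu_{\max}$. By (13), $z(a)=O(B^{-1/2})$. Now (16) gives
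$$F(a)-F^*=\sqrt TD(0)+\tilde O(1),$$
and dividing by $F^*$ gives the formula.

By Lemma D.2 and convexity, $D(0)=0$ exactly when $\nabla\Phi(0)=p$. For $n=2$, symmetry gives $\nabla\Phi(0)=(\frac12,\frac12)$.

More explicitly, let $n=2$ and $\tau^2=\tau_1^2+\tau_2^2$. Let $\phi$ be the standard normal density and $x$ its $p_1$-quantile. Then $\nabla\Phi(z^*)=p$ gives
$$z_1^*-z_2^*=\tau x,\qquad D(0)=\tau\big(\phi(0)-\phi(x)\big).$$
The example in Section 1.1 has $\tau^2=5$, $p_1=4/5$ and $\Lambda=5/4$.

(b) Let $\mu=(1,2)$, and let $E_1,E_2$ be standard exponentials. Take $X_i=\mu_iE_i$ in one instance and $X_i=\mu_i(1+E_i)/2$ in the other. The instances share $T$, $\mathcal H$ and $x>0$, but have different $\tau$. Their minimizers $z^*$ therefore differ. By Lemma D.2, the sum of their functions $D$ is bounded below on $\mathcal H$ by a positive constant.

For central $a\in\mathcal A$, (16) shows that the two excess costs sum to $\Omega(\sqrt B)$. For noncentral $a\in\mathcal A$, (13) gives $F(a)\ge\ell(a)\ge T+\Omega(\sqrt B\ln^2B)$, whereas $F^*\le T+O(\sqrt B\ln B)$ by (4). Averaging over $a$ proves the claim. ∎

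### C.2 Proof of Theorem 6.5

Write $B=nm+n/2$ with $m\in\mathbb N$. Put $L=\lceil\log_2K\rceil+10$ and $\kappa=1/(4L^2)$. Split the workers into two equal groups. A task in group $j$ takes time $1+\theta_j$ with probability $\beta_j$, in which case we call it *delayed*, and otherwise takes time $1$. Set
$$\beta_1=\frac1B,\qquad\beta_2=\frac1{200LB},\qquad\theta_2=\frac1{2L}.$$
Instance P has $\theta_1=\kappa$, and instance Q has $\theta_1=10^{-4}\kappa$. Both satisfy Assumption 3.1 with $\eta=1$, and both have $s=n$. Let $\kappa_j=B\beta_j\theta_j$, so that $\kappa_1=\theta_1$ and $\kappa_2=\kappa/100$.

**The feedback agrees.** Let $N$ be the number of delayed tasks in a round. Under any allocation, $\mathbb P(N\ge k)\le\binom BkB^{-k}\le1/k!$.

Suppose that $N\le L$. A worker with more tasks then finishes later, because $L\theta_2<1$. Among workers with equal task counts, one delay in group 2 outweighs all delays in group 1, because $L\theta_1<\theta_2$. All remaining comparisons depend only on the numbers of delays. Hence the straggler does not depend on $\theta_1$.

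Run the algorithm on P and Q with the same internal randomness and the same delay indicators. With probability at least $1-K/(L+1)!\ge\frac12$, all $K$ allocations coincide.

**The good allocations differ.** Give $m+1$ tasks to each worker in group $j$, and $m$ tasks to each of the others. This shows that, for $j=1,2$,
$$F^*\le m+1+\kappa_j+\mathbb E(\theta_2N-1)_+\le m+1+\kappa_j+10^{-4}\kappa.\tag{22}$$
Here we used $\mathbb E(N-2L)_+\le\sum_{k>2L}1/k!\le10^{-4}\kappa$.

Now take any $a\in\mathcal A$. If some $a_i\ge m+2$, its excess cost is at least $1/2$ in both instances. Otherwise, at least $n/2$ workers have exactly $m+1$ tasks. Some group $j$ contains at least $n/4$ of them, and these hold at least $B/4$ tasks. Hence
$$F(a)\ge m+1+\theta_j\big(1-e^{-\beta_jB/4}\big)\ge m+1+\kappa_j/5 .$$
Compare this with (22) for the other group. If $j=1$, the excess in P is at least $\kappa/1000$. If $j=2$, the excess in Q is at least $\kappa/1000$.

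Excess costs are nonnegative. So the values of $\mathcal C_K-\mathcal C_K^*$ on P and Q sum to at least $K\kappa/2000$. Since $F^*\le m+2\le4B/n$ in both instances, the theorem follows. ∎

## D Technical Lemmas

**Proof of Lemma 6.1.** Let $V(b)=\sum_i\sum_{m=1}^{b_i}g_i(m)$. Passing from $b_k$ to $a_k$ adds one term, and passing from $a_k$ to $b_{k+1}$ removes one. Thus
$$V(b_{k+1})-V(b_k)=g_{J_k}\big((a_k)_{J_k}\big)-g_{I_k}\big((a_k)_{I_k}\big).$$
Sum over $k$, divide by $K$, and use $|V|\le B\max_{i,m}|g_i(m)|$. ∎

**Proof of Lemma 6.2.** Run $a$ and $\tilde a$ on the same sequences of durations. Then $F(\tilde a)\ge\mathbb ES_I(\tilde a_I)$. Condition on the totals $(S_j(a_j))_j$. They determine $I$, and $a_I\ge1$ because durations are positive.

If $\tilde a_I\le a_I$, exchangeability shows that the conditional mean of $S_I(\tilde a_I)$ is $(\tilde a_I/a_I)C(a)$. If $\tilde a_I>a_I$, independence shows that it is $C(a)+(\tilde a_I-a_I)\mu_I$. In both cases, subtracting it from $C(a)$ gives the expression in the lemma. ∎

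**Lemma D.1.** Let $Y$ be a sum of $m\ge1$ independent centered variables, each with $\psi_1$-norm at most $\eta$. For $u=15\eta\ln(n/\rho)$ and $\varepsilon=(\rho/n)^4$,
$$\mathbb P(|Y|>u\sqrt m)\le\varepsilon,\qquad\mathbb E(Y-u\sqrt m)_+\le3\eta\varepsilon\sqrt m .$$

*Proof.* The $k$-th absolute moment of each summand is at most $k!\,\eta^k$. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) therefore gives
$$\mathbb P\big(|Y|\ge2\eta\sqrt{mt}+\eta t\big)\le2e^{-t}\qquad(t>0).$$
Hence $\mathbb P(|Y|>x\sqrt m)\le2e^{-x/(3\eta)}$ for $x\ge3\eta$. Take $x=u$ for the first claim, and integrate over $x\ge u$ for the second. ∎

**Lemma D.2.** Suppose that every $\tau_i>0$. Then $\Phi$ is smooth and convex, with bounded derivatives of orders one to three, and $\partial_i\Phi(z)$ is the probability that $i$ maximizes $z_i+\tau_iG_i$. Its Hessian is positive definite on $\mathcal H$. It has a unique minimizer $z^*$ on $\mathcal H$, and $\nabla\Phi(z^*)=p$. Moreover, there is $c>0$ such that, for $z\in\mathcal H$ and $r=\|z-z^*\|$,
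$$c\min\{r,r^2\}\le D(z)\le(\nabla\Phi(z)-p)\cdot(z-z^*)=2D(z)+O(r^3).$$

*Proof.* The function $\Phi$ is a Gaussian convolution of the convex Lipschitz function $\max_iz_i$. This gives the claims about smoothness, convexity and derivatives.

Let $f_i$ and $Q_i$ be the density and distribution function of $z_i+\tau_iG_i$. For $i\ne j$,
$$\partial_i\partial_j\Phi=-\int f_if_j\prod_{k\ne i,j}Q_k<0.$$
The rows of the Hessian sum to zero, since $\Phi(z+t\mathbf 1)=\Phi(z)+t$. The Hessian is thus the Laplacian of a complete graph with positive weights. Its kernel is spanned by $\mathbf 1$, which does not lie in $\mathcal H$.

By (13) and $\Phi(z)\ge\max_iz_i$, the function $\Phi$ is coercive on $\mathcal H$. So it has a unique minimizer there. The gradient at the minimizer is a multiple of $p$ whose coordinates sum to one, and hence equals $p$.

The lower bound on $D$ follows from positive definiteness for $r\le1$, and from convexity along rays for $r>1$. The upper bound follows from convexity and $p\cdot(z-z^*)=0$. The final equality follows by expanding both sides around $z^*$. ∎
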